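# SAMPLING LAWS FOR CONSTRAINED SIMULATION OPTIMIZATION WHEN MANY SYSTEMS CROWD A BINDING CONSTRAINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study selection of the best feasible system among $r$ systems under one stochastic constraint. Outputs are independent and normal with common known variances. The means are drawn independently from a bounded density with a positive limit at the constrained optimum, where the constraint binds. As $r\to\infty$, the rate-optimal allocation divides its budget among the feasible, the infeasible and worse, and the infeasible and better systems in the ratio $1/\kappa:\pi/2:\kappa$, where $\kappa$ is the standardized Lagrange multiplier. We also find, to first order, the budget that drives the probability of correct selection, averaged over the means, to one. The rate-optimal allocation needs $(\kappa+\pi/2+1/\kappa)\,q\,r\log^2 r$ replications, where $q$ is the standardized density at the optimum. With the same selection rule, the best static allocation needs half as many. For sequential procedures, $\pi q\,r\log r\log\log r$ replications are necessary and sufficient.

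## 1 INTRODUCTION

Hunter and Pasupathy (2010), extending Glynn and Juneja (2004), sort the competitors of the best feasible system into three sets: feasible systems ($\Gamma$), infeasible systems with a worse objective ($\mathcal S_w$), and infeasible systems with a better objective ($\mathcal S_b$). They then find the allocation under which the probability of false selection decays fastest. We ask how much of the budget each set receives when the systems come from a continuous population, and whether that budget is well spent.

In such a population, a binding constraint makes all three sets accumulate at one point, the constrained optimum. Earlier large-$r$ results exclude this case. Pujowidianto et al. (2012) and Pasupathy et al. (2014) justify closed-form allocations when the competitors stay a fixed distance from the best system and from the constraints. Hunter and Pasupathy (2013), Faizal and Nair (2022), and Bian and Tan (2025) treat a given finite set of systems. Table 1 summarizes our results.

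**Table 1:** First-order budget at which the average probability of correct selection tends to one, under Assumptions 1 and 2 below. Here $A=\kappa+\pi/2+1/\kappa$. Static allocations return the best estimated-feasible system.

| Sampling law | Uses the true means | Budget | Result |
|---|---|---|---|
| Rate-optimal static | yes | $A\,q\,r\log^2 r$ | Theorem 2 |
| Best static | yes | $\frac12A\,q\,r\log^2 r$ | Theorem 2 |
| Best sequential | no | $\pi\,q\,r\log r\log\log r$ | Theorem 3 |

The orders of growth have precedents in unconstrained selection. Jamieson et al. (2013) observe that gaps $(i/r)^{1/2}$ make the sum of inverse squared gaps of order $r\log r$, and Carpentier and Valko (2015) find a related transition for random means. For such gaps, the gap entropy of Chen and Li (2016) contributes a further factor $\log\log r$; see Chen, Li, and Qiao (2017) and the resolution of the gap-entropy conjecture by Aronow, Kallus, and Lopatto (2026). Those results have no constraint and do not identify leading constants. Finite-budget corrections to unconstrained static allocations appear in Cao et al. (2023) and Shi, Peng, and Tuffin (2024). To our knowledge, the limiting shares, the factor of two, and the exact sequential constant are new. Our sequential bound also covers procedures that know the population and need only be correct on average.

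### 1.1 Problem Statement

System $i\in\{1,\dots,r\}$ has unknown means $(h_i,g_i)$ and is feasible if $g_i\ge\gamma$. The feasible system with the smallest $h_i$ is called system $*$. One replication reveals a noisy value of both means of one system, and the budget is $n$ replications. We write PCS for the probability of returning system $*$, averaged over the means and the simulation output. We seek the limiting rate-optimal allocation and the least $n$ for which $\mathrm{PCS}\to1$ as $r\to\infty$.

### 1.2 Organization

Section 2 gives the assumptions. Section 3 finds the limit of the rate-optimal allocation. Sections 4 and 5 determine the budgets of static and sequential sampling, and Section 6 concludes.

## 2 PRELIMINARIES

**Assumption 1.** *Given the means, all outputs are independent and normal. The objective and constraint outputs have known variances $\sigma_h^2$ and $\sigma_g^2$, common to all systems.*

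**Assumption 2.** *The pairs $(h_i,g_i)$ are independent with a bounded density $f$. There are $h_0\in\mathbb R$, $\lambda>0$, and $f_0>0$ such that (1) $f$ vanishes outside the half-plane $h-h_0\ge\lambda(g-\gamma)$, and (2) $f$ tends to $f_0$ as $(h_0,\gamma)$ is approached along any ray in the interior of this half-plane.*

Thus $(h_0,\gamma)$ is the constrained optimum of the population and $\lambda$ is its Lagrange multiplier. The probability that no system is feasible tends to zero, and we disregard that event except in Section 5.1. Put
$$\theta_i=(x_i,y_i)=\Big(\frac{h_i-h_0}{\sigma_h},\frac{\gamma-g_i}{\sigma_g}\Big),\qquad \kappa=\frac{\lambda\sigma_g}{\sigma_h},\qquad q=\sigma_h\sigma_gf_0 .$$
A replication is now $\theta_i$ plus a standard bivariate normal vector, and feasibility means $y_i\le0$. The density $p$ of $\theta_i$ is bounded, is supported in $\{x+\kappa y\ge0\}$, and tends to $q$ at the origin along interior rays. The three sets are
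$$\Gamma=\{i\ne *:y_i\le0\},\quad \mathcal S_w=\{i:y_i>0,\ x_i>x_*\},\quad \mathcal S_b=\{i:y_i>0,\ x_i\le x_*\}.$$

A *static allocation* is a vector $\alpha>0$ with $\sum_i\alpha_i=1$, which may depend on all the means. System $i$ receives $m_i=\alpha_in$ replications, giving sample means $(\hat X_i,\hat Y_i)$. We return the system with least $\hat X_i$ among those with $\hat Y_i\le0$. We treat $m_i$ as real, since rounding up costs at most $r$ replications. With $u_+=\max(u,0)$, define
$$R_*(m)=\frac{m_*y_*^2}{2},\qquad R_i(m)=\frac{(x_i-x_*)_+^2}{2(1/m_*+1/m_i)}+\frac{m_i(y_i)_+^2}{2}\quad(i\ne *).$$
For fixed means, the probability of false selection decays in $n$ at the exponential rate $\min_iR_i(\alpha)$ (Hunter and Pasupathy 2010, Theorem 1 and Example 1). Let $\alpha^{\rm opt}$ be any maximizer of this rate, and let $z$ be the maximum. Define
$$S_*=\tfrac12y_*^2,\qquad S_i=\tfrac12\big[(x_i-x_*)_+^2+(y_i)_+^2\big],\qquad w_i=1/S_i,\qquad W=\sum_iw_i,\qquad \beta_i=w_i/W,$$
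where the sum includes $*$. For $i,j\neq *$, the ratios $\beta_i/\beta_j$ are the closed-form law of that Example 1. Clearly
$$R_i(m)\le m_iS_i\ \text{ for all } i,\qquad R_i(m)\ge\frac{S_i}{1/m_*+1/m_i}\ \text{ for } i\ne *. \tag{1}$$

Throughout, $\ell=\log r$ and $L=\log\ell$. The symbol $\sim$ means that a ratio tends to one in probability, and "w.h.p." means with probability tending to one. Constants may depend on $p$.

## 3 LIMIT OF THE RATE-OPTIMAL ALLOCATION

Let $d(\theta)=|(x_+,y_+)|$ and $v_i=2/d(\theta_i)^2$. On the support of $p$ we have $a|\theta|\le d(\theta)\le|\theta|$, where $a=\min(\kappa,1)/\sqrt{1+\kappa^2}$. Put $\rho_0=\ell^2/\sqrt r$. Call system $i$ *inner* if $|\theta_i|\le\rho_0$, and *outer* otherwise. We first show that the inner systems carry little weight.

**Lemma 1.** *We have $|\theta_*|=O_P(r^{-1/2})$, $\sum_iw_i^2=O_P(r^2)$, and $\sum_{\rm inner}w_i=O_P(rL)$. Moreover, $w_i/v_i\to1$ in probability, uniformly over the outer systems.*

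*Proof.* Let $F(t)=P(y_i\le0,\ x_i\le t)$. This is the mass of the triangle $0\le-\kappa y\le x\le t$, so $F(t)/t^2\to q/(2\kappa)$ as $t\downarrow0$ by dominated convergence. Since $P(x_*>t)=(1-F(t))^r$ and $\kappa|y_*|\le x_*$, the first claim follows. For $i\ne *$,
$$d(\theta_i)-x_*\le\sqrt{2S_i}\le d(\theta_i). \tag{2}$$
This gives the last claim, because $x_*/\rho_0\to0$ in probability.

Fix $R\ge1$ and work on the event $|\theta_*|\le aR/(2\sqrt r)$, whose probability is near one for large $R$. The disc of radius $R/\sqrt r$ contains $O_P(1)$ systems. As $p$ is bounded, with probability $1-O_R(\eta)$ none of them has $|y_i|\le\eta/\sqrt r$ and no two have $|x_i-x_j|\le\eta/\sqrt r$. Each of them then has $w_i\le2r/\eta^2$. Outside the disc, (2) gives $w_i\le8/(a|\theta_i|)^2$. The two remaining claims follow from Markov's inequality and
$$r\int_{|\theta|>r^{-1/2}}\frac{p\,d\theta}{|\theta|^4}=O(r^2),\qquad r\int_{r^{-1/2}<|\theta|\le\rho_0}\frac{p\,d\theta}{|\theta|^2}=O(rL).\qquad\square$$

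In particular $\max_iw_i=O_P(r)$. The outer systems obey a law of large numbers.

**Lemma 2.** *Let $A_\Gamma=1/\kappa$, $A_{\mathcal S_w}=\pi/2$, and $A_{\mathcal S_b}=\kappa$, with sum $A$, and let $V=\sum_{\rm outer}v_i$. Then $\sum_{i\in C}w_i\sim A_C\,qr\ell$ for each of the three sets $C$, and $W\sim V\sim Aqr\ell$. Furthermore,*
$$\sum_iw_i\log\frac W{w_i}\ \sim\ \sum_{\rm outer}v_i\log\frac V{v_i}\ \sim\ \tfrac12Aqr\ell^2. \tag{3}$$

*Proof.* Let $\omega_i$ be the polar angle of $\theta_i$. It lies in an arc of length $\pi$, running from $-\arctan(1/\kappa)$ to $\pi/2+\arctan\kappa$. For bounded measurable $\phi$ on this arc and $k\in\{0,1\}$,
$$\sum_{i:\,\rho_0<|\theta_i|\le1}\frac{\phi(\omega_i)\log^k(r|\theta_i|^2)}{|\theta_i|^2}=\Big(q\int\phi\,d\omega+o_P(1)\Big)\frac{r\ell^{k+1}}{2(k+1)}. \tag{4}$$
Indeed, the mean of the left side is $r\int_{\rho_0}^1\big(\int\phi\,p\,d\omega\big)\log^k(r\rho^2)\,d\rho/\rho$. The angular integral is bounded and tends to $q\int\phi$ as $\rho\downarrow0$, which gives the stated main term. The variance is $O(r\ell^{2k}\rho_0^{-2})$, which is negligible.

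Now $v_i=2/(|\theta_i|D(\omega_i))^2$, where $D$ equals $\cos\omega$ for $\omega\le0$, equals $1$ on $(0,\pi/2)$, and equals $\sin\omega$ for $\omega\ge\pi/2$. The integrals of $D^{-2}$ over these three sectors are $1/\kappa$, $\pi/2$, and $\kappa$.

Among outer systems, the sectors agree with $\Gamma,\mathcal S_w,\mathcal S_b$, except for systems with $0<x_i\le x_*$. The angles of those systems are within $o_P(1)$ of $\pi/2$, so they contribute $o_P(r\ell)$, by (4) applied to arbitrarily short arcs. Systems with $|\theta_i|>1$ contribute $O_P(r)$, and inner systems contribute $O_P(rL)$. Hence (4) with $k=0$ and Lemma 1 prove the first assertions.

For (3), suppose first that $\rho_0<|\theta_i|\le1$. Then both logarithms equal $\log(r|\theta_i|^2)+O_P(L)$ uniformly, and (4) with $k=1$ gives $\frac12Aqr\ell^2$. Inner systems have $w_i\ge2/\rho_0^2$, so they contribute $O_P(rL^2)$. The function $w\log(W/w)$ increases on $(0,W/e)$, so systems with $|\theta_i|>1$ contribute $O_P(r\ell)$ to either sum. $\square$

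**Theorem 1.** *Under Assumptions 1 and 2, as $r\to\infty$:*

1. *$1/z\sim Aqr\log r$.*
2. *The total shares of $\Gamma$, $\mathcal S_w$, and $\mathcal S_b$ under $\alpha^{\rm opt}$ converge in probability to $\dfrac{1/\kappa}{A}$, $\dfrac{\pi/2}{A}$, and $\dfrac{\kappa}{A}$.*
3. *$\sum_i|\alpha^{\rm opt}_i-\beta_i|=O_P(1/\log r)$.*
4. *$\alpha^{\rm opt}_*/\max_{i\ne *}\alpha^{\rm opt}_i=O_P(1)$.*

*Proof.* By homogeneity, $1/z$ is the least value of $\sum_im_i$ subject to $R_i(m)\ge1$ for all $i$, and $\alpha^{\rm opt}/z$ attains it. By (1), every admissible $m$ has $m_i\ge w_i$.

Write $\|w\|$ for the Euclidean norm. Take $m_*=2\|w\|$ and $1/m_i=S_i-1/m_*$ for $i\neq *$. This vector is admissible by (1), and $m_i\le w_i+2w_i^2/m_*$ for $i\ne *$. Hence $1/z\le W+3\|w\|$, and
$$\sum_i|\alpha_i^{\rm opt}/z-w_i|=1/z-W\le3\|w\|=O_P(r).$$
Together with Lemma 2, this proves 1–3. It also gives $\alpha_*^{\rm opt}/z=O_P(r)$. By Assumption 2(2), the two systems nearest the origin are at distance $O_P(r^{-1/2})$. One of them is some $j\ne *$, and $\alpha_j^{\rm opt}/z\ge w_j\ge2/|\theta_j|^2$. This proves 4. $\square$

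The closed-form law is usually derived by supposing that the best system receives far more sample than any other. Part 4 shows that this premise fails here, and part 3 shows that the law is nevertheless asymptotically correct. A large multiplier shifts the budget toward $\mathcal S_b$, and a small one toward $\Gamma$. The limiting share of $\mathcal S_w$ never exceeds $\pi/(\pi+4)$.

**Example 1.** *Uniform population.* Let the means be uniform on the unit disc, with $\sigma_h=\sigma_g=1$ and $\gamma=1/\sqrt2$. Then $\kappa=1$ and $q=1/\pi$. The limiting shares of $\Gamma$, $\mathcal S_w$, and $\mathcal S_b$ are about 28%, 44%, and 28%.

## 4 BUDGET REQUIRED BY STATIC ALLOCATIONS

The rate describes what happens as $n$ grows with $r$ fixed. When both grow we need finite-budget bounds. Let $\Phi$ be the standard normal distribution function, and let $P_{\rm cs}$ be the probability of correct selection given the means.

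**Lemma 3.** *For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for all sample sizes $m$,*
$$1-\sum_ie^{-R_i(m)}\le P_{\rm cs}\le\Phi(-x_*\sqrt{m_*})+\exp\Big(-c_\varepsilon\sum_{i\ne *}e^{-(1+\varepsilon)m_i/v_i}\Big).$$

*Proof.* False selection requires $\hat Y_*>0$, or else $\hat Y_i\le0$ and $\hat X_i\le\hat X_*$ for some $i\neq *$. Independence and the bound $\Phi(-t)\le e^{-t_+^2/2}$ give the left inequality.

Conversely, selection is false if $\hat X_*\ge0$ and some $i\ne *$ has $\hat X_i<0$ and $\hat Y_i\le0$. These last events are independent over $i$. Choose $c_\varepsilon$ so that $\Phi(-t)\ge\sqrt{c_\varepsilon}\,e^{-(1+\varepsilon)t_+^2/2}$ for all real $t$. The event for system $i$ then has probability at least $c_\varepsilon e^{-(1+\varepsilon)m_i/v_i}$. $\square$

Define the *corrected law* by
$$\alpha_*=1/\ell,\qquad \alpha_i\propto\beta_i\log(1/\beta_i)\quad(i\ne *).$$
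Logarithmic corrections of a similar form are used without constraints by Cao et al. (2023).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $n/(Aqr\log^2r)\to c\in(0,\infty)$.*

1. *Under $\alpha^{\rm opt}$, $\mathrm{PCS}\to1$ if $c>1$, and $\mathrm{PCS}\to0$ if $c<1$.*
2. *Under the corrected law, $\mathrm{PCS}\to1$ if $c>1/2$.*
3. *If $c<1/2$, every sequence of static allocations has $\limsup\mathrm{PCS}\le1/2$.*

*Proof.* Since $\mathrm{PCS}=E[P_{\rm cs}]$, it suffices to bound $P_{\rm cs}$ in probability.

*Part 1.* By Theorem 1, $nz\sim c\ell$. If $c>1$, Lemma 3 gives $1-P_{\rm cs}\le re^{-nz}\to0$.

Let $c<1$ and $m=n\alpha^{\rm opt}$. For $i\ne *$ we have $R_i(m)=nz$; otherwise we could lower $\alpha_i$ and rescale to obtain a larger rate. Also $m_*S_*\ge nz$. Hence $m_*x_*^2\ge2\kappa^2nz\to\infty$, and the term $\Phi(-x_*\sqrt{m_*})$ vanishes.

By (1), $1/m_i\ge(S_i-S_*)/(nz)$. Lemma 1 therefore gives $m_i/v_i\le(c+o_P(1))\ell$ uniformly over the outer systems, which number $r(1-o_P(1))$. Choose $\varepsilon$ with $(1+\varepsilon)c<1$. The sum in the upper bound of Lemma 3 then diverges.

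*Part 2.* By (3), $m_i=(2c+o_P(1))\,w_i\log(W/w_i)$ uniformly in $i\neq *$. Since $\max_iw_i=O_P(r)$, we get $\max_{i\ne *}m_i=O_P(rL)$, whereas $m_*$ is of order $r\ell$. Choose $\varepsilon>0$ with $1+\varepsilon<2c$. By (1), w.h.p. $R_i(m)\ge(1+\varepsilon)\log(1/\beta_i)$ for all $i\ne *$. Thus
$$1-P_{\rm cs}\le e^{-m_*/w_*}+\sum_i\beta_i^{1+\varepsilon}\le e^{-m_*/w_*}+(\max_i\beta_i)^\varepsilon\to0.$$

*Part 3.* Choose $\varepsilon$ with $(1+\varepsilon)c<1/2$. W.h.p. system $*$ is inner. For outer $i$, put $u_i=e^{-(1+\varepsilon)m_i/v_i}$, and let $U=\sum_{\rm outer}u_i$. The relative entropy of $(v_i/V)$ with respect to $(u_i/U)$ is nonnegative, so
$$(1+\varepsilon)n\ge\sum_{\rm outer}v_i\log\frac1{u_i}\ge\sum_{\rm outer}v_i\log\frac V{v_i}-V\log U.$$
Lemma 2 gives $\log U\ge(\frac12-(1+\varepsilon)c-o_P(1))\ell\to\infty$. Since $x_*\ge0$, Lemma 3 gives $P_{\rm cs}\le\frac12+o_P(1)$. $\square$

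The rate-optimal allocation gives every competitor the same error exponent, which must reach $\log r$. A competitor at distance $r^{-s/2}$ from the optimum has only about $r^{1-s}$ others nearer, so exponent $(1-s)\log r$ is enough for it. The weights $w_i$ are spread uniformly over $s\in(0,1)$, and averaging $1-s$ produces the factor $1/2$.

## 5 BUDGET REQUIRED BY SEQUENTIAL PROCEDURES

A *sequential procedure* does not know the means. It chooses each replication using past output and independent randomization, takes at most $n$ replications, and returns a system by any rule. Throughout this section,
$$n/(\pi qr\ell L)\to c\in(0,\infty). \tag{5}$$

### 5.1 A Bound for Every Procedure

The next proof uses the idea, going back to Farrell (1964), that one stopping time cannot have much mass in each of many disjoint time windows. We add weights that account for what a procedure learns from the other systems.

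**Lemma 4.** *Every sequence of sequential procedures, even one designed with knowledge of $f$, has $\limsup\mathrm{PCS}\le c$.*

*Proof.* Generate all outputs in advance. Let $N_i$ be the number of replications taken from system $i$. Set $\tau_i=\infty$ if $i$ is returned, and $\tau_i=N_i$ otherwise. Let $e_i$ consist of the randomization together with the means and outputs of all systems other than $i$. Write $P^i_\theta$ for probability given $e_i$ and $\theta_i=\theta$.

Given $e_i$, the event $\{\tau_i\le k\}$ depends only on the first $\lfloor k\rfloor$ outputs of system $i$. The laws of those outputs under $\theta$ and under $0$ differ by at most $|\theta|\sqrt k$ in total variation.

With $F$ as in Lemma 1, put $M=rF(x_*)$ and $M_i=rF(\min\{x_j:j\ne i,\ y_j\le0\})$, where an empty minimum is $\infty$. Then $M_i$ is a function of $e_i$, and $M_i=M$ unless $i=*$.

The values $F(x_j)$ of the feasible systems can be realized as those of $r$ independent uniform variables that fall below $F(\infty)$. Comparison with uniform order statistics gives
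$$EM\le1,\qquad EM_i\le1,\qquad E\max_iM_i\le2.$$
Fix $\varepsilon\in(0,1/2)$, and let
$$k_0=r^{1-\varepsilon},\qquad Q=\frac1r\sum_iE\big[M_i\,P^i_0(\tau_i>k_0)\big].$$

*Step 1: $\mathrm{PCS}\le Q+o(1)$.* W.h.p. $|\theta_*|\le r^{-1/2+\varepsilon/4}$. For $\theta$ in this disc,
$$P^i_\theta(\tau_i=\infty)\le P^i_0(\tau_i>k_0)+r^{-\varepsilon/4}.$$
Given $e_i$, the values of $\theta_i$ that make $i$ best have probability $M_i/r$. Integrating over $\theta_i$ and summing over $i$ proves the claim.

*Step 2: the cost of one system.* On the annulus $\mathcal A=\{r^{-1/2+\varepsilon}\le|\theta|\le1\}$, define
$$k_1(\theta)=\varepsilon^2/|\theta|^2,\qquad k_2(\theta)=2(1-\varepsilon)L/|\theta|^2 .$$
For large $r$ we have $k_1<k_2\le k_0$. The total variation bound gives
$$P^i_\theta(\tau_i>k_1)\ge P^i_0(\tau_i>k_0)-\varepsilon. \tag{6}$$
Under $\theta$, the log likelihood ratio of $\theta$ against $0$ for $\lfloor k_2\rfloor$ outputs has mean at most $(1-\varepsilon)L$ and variance at most $2L$. By Chebyshev's inequality, it exceeds $(1-\varepsilon/2)L$ with probability at most $8/(\varepsilon^2L)$. Therefore
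$$P^i_\theta(k_1<\tau_i\le k_2)\le\ell^{1-\varepsilon/2}P^i_0(k_1<\tau_i\le k_2)+8/(\varepsilon^2L). \tag{7}$$

Let $\nu(d\theta)=k_2(\theta)p(\theta)\,d\theta$ on $\mathcal A$. As in (4), its total mass is
$$|\nu|\sim(1-\varepsilon)(1-2\varepsilon)\pi q\ell L.$$
For any fixed $\tau$, the set $\{\theta:k_1(\theta)<\tau\le k_2(\theta)\}$ is empty or lies in an annulus whose squared radii have ratio $2L/\varepsilon^2$. Its $\nu$-mass is thus $O(L\log L)$.

By Fubini's theorem, the right side of (7) has $\nu$-integral $O(\ell^{1-\varepsilon/2}L\log L)+O(|\nu|/L)=o(|\nu|)$. Subtracting (7) from (6) yields, uniformly in $i$ and $e_i$,
$$\int P^i_\theta(\tau_i>k_2(\theta))\,\nu(d\theta)\ge|\nu|\big(P^i_0(\tau_i>k_0)-\varepsilon-o(1)\big). \tag{8}$$

*Step 3: the total cost.* Let $B_i=k_2(\theta_i)\,\mathbf 1\{\theta_i\in\mathcal A,\ \tau_i>k_2(\theta_i)\}$. Always $B_i\le k_0$, and $B_i\le N_i$ unless $i$ is returned. Setting aside system $*$ and the returned system, we obtain
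$$\sum_iM_iB_i\le Mn+2k_0\max_iM_i .$$
Taking expectations and using (8) gives $n+4k_0\ge r|\nu|(Q-\varepsilon-o(1))$. By (5),
$$\limsup Q\le\varepsilon+\frac{c}{(1-\varepsilon)(1-2\varepsilon)} .$$
Apply Step 1 and let $\varepsilon\downarrow0$. $\square$

### 5.2 A Procedure That Attains the Bound

We need a subroutine $\mathrm{Select}(\mathcal K)$ for a set $\mathcal K$ of systems. It is a confidence-bound rule in the manner of Audibert, Bubeck, and Munos (2010), and it uses fresh output on every call. Put
$$\Lambda=\log(|\mathcal K|\ell^2),\qquad \bar j=r\sqrt\ell,\qquad \delta(j)=\sqrt{2\Lambda/j}.$$
Take one replication of each system in $\mathcal K$, and let $j_i$ denote the current sample size of system $i$. Then repeat the following step. Among the systems with $\hat Y_i\le\delta(j_i)$, pick one that minimizes $\hat X_i-\delta(j_i)$, and abort if there is none. If $j_i\ge\bar j$, return the picked system and its sample mean. Otherwise double $j_i$.

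**Lemma 5.** *Let $\circ$ be the best feasible system in $\mathcal K$, and compute the weights $w_i$ relative to $\circ$. Suppose that $8\Lambda w_i<\bar j$ for all $i\in\mathcal K\setminus\{\circ\}$. With probability $1-O(1/\ell)$, $\mathrm{Select}(\mathcal K)$ returns $\circ$, with a sample mean within $2\sqrt{\Lambda/\bar j}$ of $\theta_\circ$, and uses at most*
$$|\mathcal K|+2\bar j+16\Lambda\sum_{i\in\mathcal K\setminus\{\circ\}}w_i$$
*replications.*

*Proof.* There are $O(\ell)$ possible sample sizes. By a union bound, with probability $1-O(|\mathcal K|\ell e^{-\Lambda})=1-O(1/\ell)$, both coordinates of every sample mean of every such size $j$ are within $\delta(j)$ of the truth.

On this event, system $\circ$ is always eligible and has index at most $x_\circ$. A picked system $i\neq\circ$ therefore has $y_i\le2\delta(j_i)$ and $x_i-x_\circ\le2\delta(j_i)$. Hence $S_i\le8\Lambda/j_i$, that is, $j_i\le8\Lambda w_i<\bar j$. Such a system is never returned, and its final sample size is at most $1+16\Lambda w_i$. System $\circ$ is returned with sample size in $[\bar j,2\bar j)$, which gives the remaining claims. $\square$

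The procedure has three stages.

1. **Locate.** Run Select on the first $r'=\lceil r/\ell^2\rceil$ systems. Keep the returned sample mean $\zeta$ and discard these systems.
2. **Screen.** Take the other systems one at a time. The checkpoints are the sample sizes generated from $1$ by $j\mapsto\lceil(1+1/L)j\rceil$, up to the last one, $J$, that does not exceed $r/\ell^3$. Discard a system at the first checkpoint $j$ at which its sample mean is farther than $t/\sqrt j$ from $\zeta$, where $t=\sqrt{2L}+1$. A system that passes every checkpoint *survives*. End this stage early if the total expenditure reaches $n-r\ell$, discarding all unfinished systems.
3. **Select.** Run Select on the survivors and return its answer.

If a call aborts, no system survives, or the budget runs out, return an arbitrary system. The procedure uses the $x$-coordinates only through differences, so it needs only $r,n,\gamma,\sigma_h$, and $\sigma_g$.

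**Lemma 6.** *This procedure has $\liminf\mathrm{PCS}\ge\min(c,1)$.*

*Proof. Stage 1.* Apply Lemmas 1 and 2 to the first $r'$ systems. Their weights have maximum $O_P(r/\ell^2)$ and sum $O_P(r/\ell)$, and $|\theta_\circ|=O_P(\ell/\sqrt r)$. Here $\Lambda=O(\ell)$, so Lemma 5 applies w.h.p. The stage costs $O_P(r\sqrt\ell)$, and w.h.p.
$$|\zeta|\le\ell^{5/4}/\sqrt r. \tag{9}$$

*Stage 2.* Generate in advance the screening that each remaining system would undergo if reached. Condition on Stage 1, with (9) holding. The screenings, with the means still random, are then independent and identically distributed.

Let $N$ be the cost of one screening, and let $\Delta=|\theta-\zeta|$ for a system with mean $\theta$. Passing checkpoint $j$ requires $j\Delta^2\le(t+|Z|)^2$, where $Z$ is the standardized error of that sample mean. Note that $E(t+|Z|)^2=(2+o(1))L$.

For real $s\in[1,J)$, the event $N>s$ requires passing the last checkpoint $j\le s$, and this checkpoint satisfies $s<1+(1+1/L)j$. Thus
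$$P(N>s\mid\theta)\le P\big(s<1+(1+1/L)(t+|Z|)^2/\Delta^2\big).$$
Integrating over $s$ and using $N\le J\le r$ gives
$$E[N\mid\theta]\le1+\min\{r,(2+o(1))L/\Delta^2\}.$$
We now average over $\theta$. On $|\theta|\le\rho_0$ we have $\Delta\le2\rho_0$, and this region contributes $O(L^2)$. On $|\theta|>\rho_0$ we have $\Delta\ge(1-o(1))|\theta|$ by (9), and $\int_{|\theta|>\rho_0}p|\theta|^{-2}d\theta\sim\pi q\ell/2$. Hence
$$EN\le(\pi q+o(1))\ell L,\qquad \operatorname{Var}N\le J\,EN=O(rL/\ell^2).$$

Fix $0<c'<\min(c,1)$. By Chebyshev's inequality and (5), w.h.p. every system with index in $(r',c'r]$ is screened to completion.

Since $p$ is bounded, a system survives with probability $O(E(t+|Z|)^2/J)=O(L\ell^3/r)$. So w.h.p. there are at most $\ell^4$ survivors.

Now remove the conditioning. By exchangeability, the index of system $*$ lies in $(r',c'r]$ with probability tending to $c'$. By Lemma 1 and (9), w.h.p. $\sqrt J\,|\theta_*-\zeta|\le1/2$. There are $O(\ell L)$ checkpoints, and $P(|Z|>s)=e^{-s^2/2}$. Given such means and $\zeta$, the probability that system $*$ fails a checkpoint is therefore
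$$O\big(\ell L\,e^{-(t-1/2)^2/2}\big)=O\big(Le^{-\sqrt{2L}/2}\big)\to0.$$
So system $*$ survives with probability at least $c'-o(1)$.

*Stage 3.* Suppose that $*$ survives and there are at most $\ell^4$ survivors. Then $\circ=*$ and $\Lambda\le6L$, so w.h.p. $8\Lambda\max_iw_i<\bar j$. By Lemma 1, the total weight of the survivors is at most
$$\sum_{\rm inner}w_i+\ell^4\max_{\rm outer}w_i=O_P(rL).$$
By Lemma 5, w.h.p. Select returns $*$ at cost $O_P(r\sqrt\ell+rL^2)$, which is within the reserve $r\ell$. Thus $\liminf\mathrm{PCS}\ge c'$ for every $c'<\min(c,1)$. $\square$

Lemmas 4 and 6 together determine the limiting trade-off between budget and success.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $n/(\pi q\,r\log r\log\log r)\to c\in(0,\infty)$. Then the supremum of PCS over all sequential procedures converges to $\min(c,1)$. This holds even if procedures may depend on $f$, and the limit is attained by the procedure above, which does not.*

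The constant changes from $A\ge2+\pi/2$ to $\pi$ for a geometric reason. The static rule must keep a competitor's sample mean out of the quadrant $\{x\le0,\ y\le0\}$, so it pays according to the distance to that quadrant. The sequential procedure learns that the best system lies near the corner, and pays according to the distance to the corner. The three terms $1/\kappa$, $\pi/2$, $\kappa$ are then replaced by the opening angles $\arctan(1/\kappa)$, $\pi/2$, $\arctan\kappa$, whose sum is $\pi$.

## 6 CONCLUDING REMARKS

For normal systems drawn from a population with a binding constraint, two local quantities, $\kappa$ and $q$, determine the sampling laws to first order. The three sets of competitors all keep a positive share of the rate-optimal budget. That budget is twice what the best static allocation needs. Sequential sampling without knowledge of the means improves on both by a factor of order $\log r/\log\log r$.

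These statements are asymptotic, and the logarithms make convergence slow. The sequential guarantee is an average over the population and is not a guarantee for each configuration of means. We have not treated non-normal or correlated output, or several binding constraints. The last case should behave differently, since the logarithmic divergence of $\int|\theta|^{-2}d\theta$ behind our results is specific to the plane of one objective and one constraint.
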